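# On the Finite Axiomatisability of Preferential Team Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which propositional team logics admit a finite representation theorem in the style of Kraus, Lehmann and Magidor. We consider all extensions of team-based propositional logic that are closed under conjunction, split disjunction and substitution of classical formulas. For such a logic, finitely many universal postulates characterise preferential entailment over all finite vocabularies if and only if the logic expresses Boolean disjunction, up to a proviso on the empty team. For logics with the empty team property the proviso disappears: either System P with Boolean disjunction is complete, or no finite system is. In general, either postulates with three antecedents suffice, or the number of antecedents must grow at least exponentially in the number $n$ of variables. Propositional dependence logic is the least team logic with a finite axiomatisation. Inclusion logic and independence logic have none, and inclusion logic needs $2^{\Theta(2^n)}$ antecedents. Closure under disjunction is also the exact criterion for fragments of classical logic that are closed under conjunction and substitution of variables and constants.

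## 1 Introduction

A preferential model orders interpretations by normality. It supports the inference $\varphi\mathrel{|\!\sim}\psi$ when the most normal models of $\varphi$ satisfy $\psi$. Kraus, Lehmann and Magidor (1990), henceforth KLM, proved that over classical logic the resulting relations are exactly those that satisfy the six rules of System P.

Team semantics evaluates formulas on sets of valuations, which makes dependence, independence and inclusion expressible (Väänänen 2007; Galliani 2012; Grädel and Väänänen 2013). Sauerwald, Meier and Kontinen (2025) introduced preferential reasoning for propositional dependence logic (PDL) and for propositional logic with team semantics (TPL). They showed that the rule (Or) fails for the split disjunction of these logics, and that imposing it reduces preferential PDL to classical preferential reasoning. They left the axiomatics of preferential team logics open, naming inclusion logic in particular. Kontinen, Meier and Sauerwald (2026) later obtained representation theorems for the wider class of cumulative models over PDL and TPL.

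**Motivation.** When (Or) fails, one naturally looks for other rules to replace it. We ask for which logics this search can succeed at all.

Earlier work shows that a lack of disjunction can cause trouble. Representation theorems for choice functions of smooth models assume that the domain is closed under finite unions (Schlechta 2004). Gabbay and Schlechta (2008) construct domains without this property on which cumulativity splits into infinitely many conditions. In belief revision, Yaggie and Turán (2016) show that the acyclicity scheme of Delgrande and Peppas (2015) for Horn logic cannot be replaced by finitely many postulates. Falakh, Rudolph and Sauerwald (2021) characterise the logics in which that scheme follows from the AGM postulates.

These results concern particular domains or a particular list of postulates. We let both the logic and the postulates vary, and prove that disjunction is *necessary* for a finite representation theorem.

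**Contributions.** Team logics and postulates are made precise in Definitions 1 and 3. Vocabularies are finite, and a finite axiomatisation must work for all of them.

- [*Classification.*] Preferential entailment over a team logic is finitely axiomatisable exactly when the logic is *disjunctive* (Theorem 5). For logics with the empty team property, this means closure under Boolean disjunction. The negative half allows non-Horn postulates and arbitrary side conditions.
- [*Particular logics.*] PDL is the least disjunctive team logic. Finite axiomatisability fails below it, for TPL, and fails again above it, for independence logic. A single infinite rule scheme is complete for every team logic, including inclusion logic.
- [*Size of postulates.*] The required number of antecedents is at most three or at least exponential, and exponential growth occurs. It is doubly exponential for every non-disjunctive team logic that is union closed or downward closed.
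- [*Classical fragments.*] Closure under disjunction also decides finite axiomatisability for fragments of classical logic that are closed under conjunction and substitution of variables and constants.

| Logic | Finitely axiomatisable | Antecedents needed | Result |
|---|---|---|---|
| TPL, inclusion logic, TPL with NE | no | $2^{\Theta(2^n)}$ | Thm. 17 |
| PDL | yes | $\le 3$ | Cor. 15 |
| Independence logic, PDL with NE | no | $\Omega(2^n)$ | Prop. 16 |
| Horn, Krom and affine formulas | no | $\Omega(n)$ | Thm. 19 |

*Table 1: Results for $n$ variables. NE is the non-emptiness atom.*

Sections 2 and 3 give the background. Section 4 proves the classification, and Section 5 applies it. Section 6 studies the size of postulates, and Section 7 treats classical fragments.

## 2 Preliminaries

**Team Semantics.** A *vocabulary* $N$ is a finite non-empty set of variables. We write $\mathbb A_N$ for its set of valuations and $\mathbb T_N=\mathcal P(\mathbb A_N)$ for its set of *teams*. A set of teams is called a *family*.

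PL-formulas are built from literals, $\top$ and $\bot$ by $\wedge$ and $\vee$. A team satisfies a literal if all its members do. Every team satisfies $\top$, and only $\emptyset$ satisfies $\bot$. Conjunction is as usual, and $X\models\varphi\vee\psi$ if $X=Y\cup Z$ for some $Y\models\varphi$ and $Z\models\psi$. This is the logic TPL. For each team $X$, some PL-formula $\Theta_X$ defines $\mathcal P(X)$. The *Boolean disjunction* $\varphi\sqcup\psi$ holds in $X$ if $X\models\varphi$ or $X\models\psi$.

We also use the following atoms.

- *Dependence:* $X\models{=}(\vec a,b)$ if any two members of $X$ that agree on $\vec a$ agree on $b$.
- *Inclusion:* $X\models\vec a\subseteq\vec b$ if every value of $\vec a$ in $X$ is a value of $\vec b$ in $X$.
- *Independence:* $X\models\vec a\perp_{\vec c}\vec b$ if, for all $u,v\in X$ that agree on $\vec c$, some member of $X$ agrees with $u$ on $\vec a\vec c$ and with $v$ on $\vec b$.
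- *Non-emptiness:* $X\models\mathrm{NE}$ if $X\neq\emptyset$.

Adding the first, second or third kind of atom to TPL gives PDL, inclusion logic or independence logic, respectively. PDL defines exactly the non-empty downward closed families (Yang and Väänänen 2016). TPL, inclusion logic and TPL with NE are *union closed*: a formula true in $X$ and in $Y$ is true in $X\cup Y$. A logic has the *empty team property* if $\emptyset$ satisfies all its formulas.

**Generic View on Logics.** A *satisfaction system* consists of a set $\Omega$ of interpretations and a set of formulas $\varphi$, each with a set of models $[\![\varphi]\!]\subseteq\Omega$. Sets of this form are *definable*.

**Definition 1.** A *team logic* $\mathscr L$ assigns to every vocabulary $N$ a satisfaction system $\mathscr L_N$ over $\mathbb T_N$ that extends TPL and satisfies the following conditions.

- (T1) If $A,B\subseteq\mathbb T_N$ are definable, so are $A\cap B$ and $A\vee B=\{Y\cup Z\mid Y\in A,\ Z\in B\}$.
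- (T2) If $A\subseteq\mathbb T_N$ is definable and $f\colon\mathbb A_M\to\mathbb A_N$ is any map, then $f^{-1}A=\{X\in\mathbb T_M\mid f[X]\in A\}$ is definable.

Condition (T2) expresses closure under substitution of classical formulas for variables. By induction on formulas, it holds for every extension of TPL by atoms that accept classical formulas as arguments. We allow such arguments throughout. This does not change the expressive power of PDL, and we will note that our lower bounds for inclusion and independence logic do not depend on it.

**Definition 2.** A team logic is *disjunctive* if for all formulas $\varphi,\psi$ over a vocabulary $N$ there is a formula over $N$ that agrees with $\varphi\sqcup\psi$ on every non-empty team, and also on $\emptyset$ whenever $\varphi$ and $\psi$ agree on $\emptyset$.

With the empty team property, this just says that the logic is closed under $\sqcup$, up to equivalence.

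For $F\subseteq\mathbb T_N$, let $\mathrm{cl}(F)$ be the least definable family containing $F$. It exists by (T1). By (T2), every map $f$ between sets of valuations satisfies

$$W\in\mathrm{cl}(F)\ \Longrightarrow\ f[W]\in\mathrm{cl}(\{f[X]\mid X\in F\}).\tag{1}$$

## 3 Background on Preferential Logics

A *preferential model* for a satisfaction system is a triple $\mathbb W=\langle\mathcal S,\ell,\prec\rangle$, where $\prec$ is a strict partial order on a set $\mathcal S$ of states and $\ell\colon\mathcal S\to\Omega$ labels the states. A state satisfies a formula if its label does. The model must be *smooth*: every state satisfying $\varphi$ is minimal among such states or lies above a minimal one. Finite models are always smooth.

The model induces the relation in which $\varphi\mathrel{|\!\sim}\psi$ holds if all minimal states for $\varphi$ satisfy $\psi$. Relations obtained in this way are *preferential*.

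System C consists of the first five of the following rules.

- (Ref) $\varphi\mathrel{|\!\sim}\varphi$.
- (LLE) From $\varphi\equiv\psi$ and $\varphi\mathrel{|\!\sim}\gamma$ infer $\psi\mathrel{|\!\sim}\gamma$.
- (RW) From $\varphi\mathrel{|\!\sim}\psi$ and $\psi\models\gamma$ infer $\varphi\mathrel{|\!\sim}\gamma$.
- (Cut) From $\varphi\mathrel{|\!\sim}\psi$ and $\varphi\wedge\psi\mathrel{|\!\sim}\gamma$ infer $\varphi\mathrel{|\!\sim}\gamma$.
- (CM) From $\varphi\mathrel{|\!\sim}\psi$ and $\varphi\mathrel{|\!\sim}\gamma$ infer $\varphi\wedge\psi\mathrel{|\!\sim}\gamma$.
- (And) From $\varphi\mathrel{|\!\sim}\psi$ and $\varphi\mathrel{|\!\sim}\gamma$ infer $\varphi\mathrel{|\!\sim}\psi\wedge\gamma$.
- (Or$_\sqcup$) From $\varphi\mathrel{|\!\sim}\gamma$ and $\psi\mathrel{|\!\sim}\gamma$ infer $\varphi\sqcup\psi\mathrel{|\!\sim}\gamma$.
- (Loop) From $\varphi_0\mathrel{|\!\sim}\varphi_1,\ \dots,\ \varphi_{k-1}\mathrel{|\!\sim}\varphi_k$ and $\varphi_k\mathrel{|\!\sim}\varphi_0$ infer $\varphi_0\mathrel{|\!\sim}\varphi_k$.

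The rule (And) is derivable in System C (KLM 1990). We write *System P$_\sqcup$* for System C together with (Or$_\sqcup$).

**Postulates.** To make the negative results strong, we use a generous notion of postulate.

**Definition 3.** A *$k$-ary postulate* is a statement "for all formulas $\varphi_1,\dots,\varphi_k$, condition $\Phi$ holds". Here $\Phi$ is an arbitrary condition on the satisfaction system, the antecedents $\varphi_i$ and their consequence sets $\{\psi\mid\varphi_i\mathrel{|\!\sim}\psi\}$. Preferential entailment over $\mathscr L$ is *finitely axiomatisable* if one finite list of postulates characterises the preferential relations of $\mathscr L_N$ for every $N$.

For example, (CM) is binary and (Or$_\sqcup$) is ternary. Non-Horn conditions such as Rational Monotonicity are covered too.

Two relations *agree on* $\varphi$ if they give $\varphi$ the same consequences. A relation is *$k$-locally preferential* if, for every set of at most $k$ formulas, some preferential relation agrees with it on all of them. The *arity* $\mathrm{ar}(\mathscr L_N)$ is the least $k$ such that every $k$-locally preferential relation is preferential.

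A $k$-locally preferential relation satisfies every $k$-ary postulate that holds for all preferential relations. Moreover, being $k$-locally preferential is itself a $k$-ary postulate. So $\mathrm{ar}(\mathscr L_N)$ is the least number of antecedents needed in a characterisation, and finite axiomatisability means that it is bounded independently of $N$. Local arguments of this kind go back to Casanova, Fagin and Papadimitriou (1984) in database theory, and to Schlechta (2004) and Ben-Naim (2006) in belief revision.

**A Complete Infinite Scheme.** The *exceptions* of a conditional $\varphi\mathrel{|\!\sim}\psi$ are the elements of $[\![\varphi]\!]\setminus[\![\psi]\!]$. In the following rule, $k\ge0$ and $E$ is the set of all exceptions of the premises:

$$\frac{\varphi_1\mathrel{|\!\sim}\psi_1\quad\cdots\quad\varphi_k\mathrel{|\!\sim}\psi_k}{\varphi\mathrel{|\!\sim}\psi}\quad\text{if }[\![\varphi]\!]\setminus[\![\psi]\!]\subseteq E\text{ and }\bigcup_i[\![\varphi_i]\!]\subseteq[\![\varphi]\!]\cup E.\tag{Cov}$$

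Every rule listed above is a special case. In classical logic, the side condition is the yielding criterion of Adams (1975); see also Dubois and Prade (1994). The next proposition transfers that criterion to our setting.

**Proposition 4.** *Every preferential relation is closed under (Cov). If $\Omega$ is finite, then every relation closed under the instances of (Cov) with at most $|\Omega|$ premises is preferential.*

*Proof.* Suppose a model satisfies the premises, and $s_0$ is minimal for $\varphi$ but does not satisfy $\psi$. Then $\ell(s_0)\in E$. If $\ell(s_r)$ is an exception of premise $i_r$, smoothness gives a state $s_{r+1}\prec s_r$ that is minimal for $\varphi_{i_r}$. Since $s_{r+1}\prec s_0$, this state does not satisfy $\varphi$, so its label again lies in $E$. Eventually an index repeats. This gives two comparable states that are minimal for the same formula, a contradiction.

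For the converse, read a sequence of distinct interpretations as a linearly ordered model, with earlier entries preferred. Call it *good* if it satisfies every conditional in $\mathrel{|\!\sim}$. Suppose that $\varphi\mathrel{|\!\sim}\psi$ fails. Take a longest good sequence containing no model of $\varphi$, and let $R$ be its set of entries.

Call $\omega\notin R$ *blocked* if appending it gives a sequence that is not good. Then $\omega$ is an exception of a conditional in $\mathrel{|\!\sim}$ whose antecedent has no model in $R$. Choose one such conditional for each blocked $\omega$. By maximality, every interpretation outside $R\cup[\![\varphi]\!]$ is blocked. If all of $[\![\varphi]\!]\setminus[\![\psi]\!]$ were blocked too, the chosen conditionals would give $\varphi\mathrel{|\!\sim}\psi$ by (Cov).

Hence some good sequence refutes $\varphi\mathrel{|\!\sim}\psi$. The disjoint union of all good sequences is therefore a finite model inducing $\mathrel{|\!\sim}$. ∎

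Thus (Cov) axiomatises preferential entailment in every team logic, and $\mathrm{ar}(\mathscr L_N)\le2^{2^{|N|}}+1$.

## 4 On the Relationship of Finite Axiomatisability to Disjunction

**Theorem 5.** *For every team logic $\mathscr L$, the following statements are equivalent:*

1. *Preferential entailment over $\mathscr L$ is finitely axiomatisable.*
2. *$\mathscr L$ is disjunctive.*
3. *For every $N$, the preferential relations of $\mathscr L_N$ are exactly those closed under the instances of (Cov) with at most two premises.*

*If $\mathscr L$ is closed under $\sqcup$, then System P$_\sqcup$ is an axiomatisation. If $\mathscr L$ is not disjunctive, then there is a constant $c$ with $\mathrm{ar}(\mathscr L_N)\ge2^{|N|-c}$ for all sufficiently large $N$.*

The proof has three parts. We first analyse the role of the empty team, then prove sufficiency, and finally prove necessity. For logics with the empty team property, only Proposition 8, Lemmas 11 and 12, and the first case of Lemma 13 are needed.

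All relations below respect logical equivalence, so we often write definable sets in place of formulas.

**The Empty Team.** Let $\mathscr L^0$ be the class of definable families that contain $\emptyset$, and $\mathscr L^+$ the class of those that do not. Such a class is *closed under $\sqcup$* if it contains $A\cup B$ for any two of its members over the same vocabulary. In a disjunctive logic, both classes are closed under $\sqcup$.

If $\mathscr L^+$ has a non-empty member, let $s\ge1$ be the least size of a team in a member of $\mathscr L^+$, over any vocabulary. Call a team *big* if it has at least $s$ elements.

**Lemma 6.** *Let $\mathscr L^0$ be closed under $\sqcup$.*

*(a) Every non-empty downward closed family is definable.*

*(b) If $\mathscr L^+$ has a non-empty member, then every family of pairwise disjoint big teams is definable.*

*Proof.* For (a), take unions of families $\mathcal P(X)$.

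For (b), choose $A\in\mathscr L^+$ and $X_0\in A$ with $|X_0|=s$. The empty family is $f^{-1}A\cap\{\emptyset\}$ for any $f$. If $Y_1,\dots,Y_r$ are pairwise disjoint teams of size $s$, let $f$ map each of them bijectively onto $X_0$. By minimality of $s$,

$$\{Y_1,\dots,Y_r\}=f^{-1}A\cap\bigcup_i\mathcal P(Y_i).$$

Now let $X_1,\dots,X_r$ be pairwise disjoint and big. Form the split disjunction of the families $\{Y_1,\dots,Y_r\}$ over all choices of $s$-element sets $Y_i\subseteq X_i$. A member of this disjunction that lies inside $X_i$ must use the $i$th team of every choice, so it equals $X_i$. Intersecting with $\bigcup_i\mathcal P(X_i)$ therefore gives $\{X_1,\dots,X_r\}$. ∎

**Lemma 7.** *Suppose that $\mathscr L^0$ and $\mathscr L^+$ are closed under $\sqcup$, but $\mathscr L$ is not. Then $\mathscr L^+$ consists of all families of big teams, and $\{\emptyset,Y\}$ is undefinable for some big $Y$. Moreover, $\mathscr L$ is disjunctive if and only if $s=1$.*

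*Proof.* There are $A\in\mathscr L^0$ and $B\in\mathscr L^+$ with $A\cup B$ undefinable. In particular, $B$ is non-empty. The first claim follows from Lemma 6(b) by taking unions. The second follows from $A\cup B=A\cup\bigcup_{Y\in B}\{\emptyset,Y\}$.

If $s=1$, every family of non-empty teams is definable, so $\mathscr L$ is disjunctive. Suppose instead that $s\ge2$ and $\mathscr L$ is disjunctive. Let $Y$ be any big team, add a new variable $q$, and let $f$ extend valuations by $q=0$. Pick $v$ with $v(q)=1$. Applying Definition 2 to $\{f[Y]\}$ and $\{\emptyset,\{v\}\}$ gives a definable family whose non-empty members are $f[Y]$ and $\{v\}$. It contains $\emptyset$, because $\{v\}$ is not big. Its preimage under $f$ is $\{\emptyset,Y\}$, which contradicts the second claim. ∎

**Sufficiency of Disjunction.** The next proposition is close to the theorems of KLM (1990) and Schlechta (2004). We give a proof because neither negation nor definability of the sets of minimal models is available.

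In the next three proofs, an instance of (Cov) has premises $A_i\mathrel{|\!\sim}B_i$, exception set $E$ and conclusion $A\mathrel{|\!\sim}B$.

**Proposition 8.** *Let $\Omega$ be finite, and let the definable sets be closed under $\cap$ and $\cup$. A relation is preferential if and only if it satisfies System P$_\sqcup$.*

*Proof.* By Proposition 4, it suffices to derive every instance of (Cov). Put $K=A\cup\bigcup_iA_i$ and $J=A\cap B$, so that $K\setminus J\subseteq E$. Take a maximal chain of definable sets from $K$ down to $J$. We derive $K\mathrel{|\!\sim}D$ for each member $D$, starting from (Ref).

Suppose $K\mathrel{|\!\sim}D$, and let $D'$ be the next member. No definable set $Q$ separates two elements of $D\setminus D'$, since $D'\cup(D\cap Q)$ would refine the chain. Hence $D\setminus D'\subseteq A_i\setminus B_i$ for some $i$.

Put $H=A_i\cup D'$. Then $D\subseteq H\subseteq K$, so $K\mathrel{|\!\sim}H$. The rules (Ref), (RW) and (Or$_\sqcup$) give $H\mathrel{|\!\sim}B_i\cup D'$, and (Cut) gives $K\mathrel{|\!\sim}B_i\cup D'$. Since $D\cap(B_i\cup D')=D'$, (And) gives $K\mathrel{|\!\sim}D'$.

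Finally, $K\mathrel{|\!\sim}J$ gives $K\mathrel{|\!\sim}A$ and $K\mathrel{|\!\sim}B$, and so $A\mathrel{|\!\sim}B$ by (CM). ∎

**Lemma 9.** *Consider an instance of (Cov) over a finite $\Omega$, and put $T=A\cup E$. Let $E_0\subseteq E$ and $T\setminus E_0\subseteq D\subseteq T$. Suppose $D\setminus E'$ is definable for every $E'\subseteq E\setminus E_0$. Then the instance is derivable from instances with at most $\max(2,|E_0|+1)$ premises.*

*Proof.* Choose a set $\Gamma$ of at most $|E_0|$ premises whose exceptions cover $E_0$. All antecedents lie in $T\subseteq D\cup E_0$. So for each $\omega\in E\setminus E_0$, the set $\Gamma$ and one premise with exception $\omega$ give $D\mathrel{|\!\sim}D\setminus\{\omega\}$ by (Cov).

By (Ref) and (And), we obtain $D\mathrel{|\!\sim}D\setminus(E\setminus E_0)$. The exceptions of this conditional and of $\Gamma$ together cover $E$, and their antecedents lie in $T$. One more application of (Cov) gives $A\mathrel{|\!\sim}B$. ∎

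**Lemma 10.** *Suppose that $\mathscr L^0$ is closed under $\sqcup$ and every family of non-empty teams is definable. Then every instance of (Cov) is derivable from instances with at most two premises.*

*Proof.* If $\emptyset\notin A\setminus E$, apply Lemma 9 with $E_0=E\cap\{\emptyset\}$ and $D=T\setminus\{\emptyset\}$.

Now let $\emptyset\in A\setminus E$. Then $J=A\cap B$ belongs to $\mathscr L^0$. Consider the premises whose antecedents omit $\emptyset$. Let $A^+$ be the union of their antecedents and $E^+$ the set of their exceptions. They yield $A^+\mathrel{|\!\sim}A^+\setminus E^+$ by an instance of the kind just treated. Replace them by this one conditional.

Let $K\in\mathscr L^0$ be the union of $A$ and the antecedents that contain $\emptyset$. Then $A^+\setminus E^+\subseteq(A\cup E)\setminus E^+\subseteq K$. Hence every $X\in K\setminus J$ is an exception of an available conditional $A'\mathrel{|\!\sim}B'$ with $A'\cap B'\subseteq K$.

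Take a maximal chain in $\mathscr L^0$ from $K$ down to $J$. The families $\mathcal P(Y)$ separate teams, so, as in Proposition 8, consecutive members have the form $D$ and $D\setminus\{X\}$. From $K\mathrel{|\!\sim}D$ and the conditional for $X$, (Cov) gives $K\mathrel{|\!\sim}D\setminus\{X\}$. We reach $K\mathrel{|\!\sim}J$, which gives $A\mathrel{|\!\sim}B$ by (Cov). ∎

**Necessity of Disjunction.** Our task is to turn one missing disjunction into arbitrarily long instances of (Loop) that have no shortcut. We arrange $2m$ interpretations in a circle and move a window of length $m$ around it. Any formula that covers a fixed core and two opposite points is forced to admit an interpretation from a set $G$. We make $G$ most preferred, so that such a formula reveals nothing about the circle.

**Lemma 11.** *In any satisfaction system, let $m\ge2$, let $C$ and $G$ be finite sets of interpretations, and let $e_i$ be interpretations indexed by $i\in\mathbb Z_{2m}$. Put $T_i=C\cup\{e_i,\dots,e_{i+m-1}\}$. Suppose that for every $i$:*

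- *(W1) every definable set containing $C\cup\{e_i,e_{i+m}\}$ meets $G$;*
- *(W2) some formula $\tau_i$ is true throughout $T_i$ and false throughout $G$.*

*Then some $m$-locally preferential relation violates (Loop).*

*Proof.* Let $U=C\cup G\cup\{e_i\mid i\in\mathbb Z_{2m}\}$, and call $[\![\varphi]\!]\cap U$ the *trace* of $\varphi$. By (W1) and (W2), $e_j\models\tau_i$ exactly when $j\in\{i,\dots,i+m-1\}$. So $\tau_i$ has trace $T_i$, and the $e_j$ are pairwise distinct and lie outside $C\cup G$.

For $I\subseteq\mathbb Z_{2m}$ and a trace $S$, define

$$\mu_I(S)=\begin{cases}S\cap G&\text{if }S\cap G\ne\emptyset,\\ S\setminus\{e_i\}&\text{if }S=T_i\text{ with }i\in I,\\ S&\text{otherwise.}\end{cases}$$

Let $\varphi\mathrel{|\!\sim}_I\psi$ hold if $\mu_I([\![\varphi]\!]\cap U)\subseteq[\![\psi]\!]$. Let $\mathrel{|\!\sim}$ be this relation for $I=\mathbb Z_{2m}$. Then $\tau_i\mathrel{|\!\sim}\tau_{i+1}$ for every $i$. However, $\tau_0\mathrel{|\!\sim}\tau_{2m-1}$ fails, as $e_{m-1}$ shows. Thus (Loop) is violated.

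Given at most $m$ formulas, let $I$ consist of those $i$ for which $T_i$ is one of their traces. Then $|I|\le m$, and $\mathrel{|\!\sim}_I$ agrees with $\mathrel{|\!\sim}$ on these formulas. It remains to show that $\mathrel{|\!\sim}_I$ is preferential.

Call a finite sequence in $U\setminus G$ *admissible* if, for each $i\in I$, its first entry in $T_i$, if there is one, differs from $e_i$.

*Claim. If $S$ is a trace disjoint from $G$ and $x\in\mu_I(S)$, then some admissible sequence has $x$ as its first entry in $S$.*

If $x$ is not of the form $e_i$ with $i\in I$, take $(x)$. If there is $c\in C\setminus S$, take $(c,x)$. In the remaining case, $x=e_i$ with $i\in I$, and we have $C\subseteq S$ and $S\ne T_i$.

By (W1), $S$ contains no opposite pair $e_j,e_{j+m}$. List the indices of the points outside $S$ in cyclic order,

$$i=j_0<j_1<\dots<j_t<i+2m,$$

where $j_0=i$ is added as a starting point. Then $t\ge m$, and $i+m$ occurs in the list. Also $j_1\le i+m-1$. Otherwise $S\supseteq T_i$, and the absence of opposite pairs would give $S=T_i$.

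Any later pair of consecutive indices lies within $[i+1,i+m]$ or within $[i+m,i+2m-1]$. Hence $j_{q+1}-j_q\le m-1$, that is, $e_{j_{q+1}}\in T_{j_q}$, for all $q<t$.

Since $t+1>|I|$, some $j_r$ lies outside $I$. The sequence $(e_{j_r},\dots,e_{j_1},e_{j_0})$ is admissible: its first index is outside $I$, and each later entry $e_{j_q}$ is preceded by a member of $T_{j_q}$. Its only entry in $S$ is $x$. This proves the claim.

Now build a finite model. Take a separate chain of states for each pair $(S,x)$, labelled by a sequence from the claim. Below all these chains, put an antichain labelled by the elements of $G$.

If the trace $S$ of a formula meets $G$, its minimal labels form $S\cap G$. Otherwise its minimal labels are the first entries in $S$ of the chains. These lie in $\mu_I(S)$ by admissibility, and they exhaust it by the claim. So the model induces $\mathrel{|\!\sim}_I$. ∎

To obtain this configuration in a team logic, we make disjoint copies of teams. Let $N\supsetneq N_0$, and list the valuations of $N\setminus N_0$ as $u_0,\dots,u_{m-1}$. For $X\in\mathbb T_{N_0}$ and $F\subseteq\mathbb T_{N_0}$, put

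$$X^j=\{v\cup u_j\mid v\in X\},\qquad F^j=\{X^j\mid X\in F\}.$$

A *fork* over $N_0$ consists of a family $F$, distinct teams $X,Y\in F$ and a team $W\in\mathrm{cl}(F)$ with the following property. For every $N\supsetneq N_0$ and all choices $F_j\in\{F\setminus\{X\},F\setminus\{Y\}\}$, some definable family includes $\bigcup_j(F_j)^j$ and contains none of the teams $W^j$.

**Lemma 12.** *If $\mathscr L$ has a fork over $N_0$, then $\mathrm{ar}(\mathscr L_N)>2^{|N|-|N_0|}$ whenever $|N|>|N_0|$.*

*Proof.* By (T2), we may rename variables so that $N\supsetneq N_0$. Apply Lemma 11 with $m=2^{|N|-|N_0|}$ and

$$C=\bigcup_{j<m}(F\setminus\{X,Y\})^j,\qquad e_j=X^j,\qquad e_{j+m}=Y^j,\qquad G=\{W^j\mid j<m\}.$$

By (1), $W^j\in\mathrm{cl}(F^j)$, which gives (W1). Each window contains exactly one of the indices $j$ and $j+m$, so the fork property gives (W2). A relation violating (Loop) is not preferential, by Proposition 4. ∎

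**Lemma 13.** *If $\mathscr L^0$ or $\mathscr L^+$ is not closed under $\sqcup$, then $\mathscr L$ has a fork.*

*Proof.* [*Case 1: $\mathscr L^0$ is not closed under $\sqcup$.*] Choose $A,B\in\mathscr L^0$ over some $N_0$ and $W\in\mathrm{cl}(A\cup B)\setminus(A\cup B)$. Let $F\subseteq A\cup B$ be minimal subject to $\emptyset\in F$ and $W\in\mathrm{cl}(F)$.

Neither $A$ nor $B$ includes $F$. So there are $X\in F\setminus B$ and $Y\in F\setminus A$, and these teams are distinct and non-empty. Given choices $F_j$, put $D_j=\mathrm{cl}(F_j)$. Then $\emptyset\in D_j$, and $W\notin D_j$ by minimality.

Let $\pi$ restrict valuations to $N_0$. The family $(D_j)^j=\pi^{-1}D_j\cap\mathcal P((\mathbb A_{N_0})^j)$ is definable. The split disjunction $\bigvee_j(D_j)^j$ contains a team $Z^j$ exactly when $Z\in D_j$. This is the required family.

[*Case 2: $\mathscr L^0$ is closed under $\sqcup$, but $\mathscr L^+$ is not.*] Now some family of big teams is undefinable. The *components* of such a family are the connected components of the graph that joins intersecting teams. The *carrier* of a component is the union of its teams. Distinct components have disjoint carriers.

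Among the undefinable families of big teams over all vocabularies, choose $F$ so that the largest number $t$ of teams in a component is least. Subject to this, minimise the number of components with $t$ teams. Lemma 6(b) gives $t\ge2$. Choose a component $K$ with $t$ teams, distinct $X,Y\in K$, and $W\in\mathrm{cl}(F)\setminus F$.

Using one new variable, form

$$H=(F\setminus\{X\})^0\cup(K\setminus\{Y\})^1.$$

This family has fewer components with $t$ teams than $F$, and no larger components. It is therefore definable.

Given choices $F_j$, put $H'=\bigcup_j(F_j)^j$. Each component of $H'$ is a copy of a component of $H$. Choose $f$ to act on each carrier $V$ of $H'$ as the corresponding bijection onto a carrier of $H$. A member of $H$ that lies inside a carrier belongs to that component. Hence

$$H'=f^{-1}H\cap\bigcup_V\mathcal P(V).$$

So $H'$ is definable, by (T2) and Lemma 6(a). It contains no $W^j$, because $W\notin F$. ∎

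One case remains. It occurs, for example, in the logic that defines the downward closed families and all families of teams of size at least two. Here we use a different obstruction.

**Lemma 14.** *Suppose that $\mathscr L^0$ and $\mathscr L^+$ are closed under $\sqcup$, but $\mathscr L$ is not disjunctive. Then there is $d$ such that $\mathrm{ar}(\mathscr L_N)\ge2^{|N|}/d$ whenever $2^{|N|}>d$.*

*Proof.* By Lemma 7, $s\ge2$ and $\{\emptyset,Y_0\}$ is undefinable for some big $Y_0$. Put $d=|Y_0|$. Let $W$ be a smallest non-empty member of $\mathrm{cl}(\{\emptyset,Y_0\})$. This closure lies inside $\mathcal P(Y_0)$, so $W\subsetneq Y_0$.

Suppose $|W|\ge2$, and pick $w\in W$. Let $f$ map $W$ onto $W\setminus\{w\}$ and all of $Y_0\setminus W$ to $w$. By (1),

$$W\setminus\{w\}\in\mathrm{cl}(\{\emptyset,W\})\subseteq\mathrm{cl}(\{\emptyset,Y_0\}),$$

contrary to minimality. Thus $W$ is a singleton. By (1) again, $\{v\}\in\mathrm{cl}(\{\emptyset,Y\})$ for every $d$-element team $Y$ and every $v\in Y$.

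Fix $N$ with $2^{|N|}>d$, and let $U$ consist of all singletons and all $d$-element teams. A definable family containing a singleton contains $\emptyset$, since $s\ge2$. Therefore:

> $(*)$ A definable family that contains all $d$-element teams and some singleton includes $U$.

Let $\mathbb W$ have a state $a_Y$ labelled $Y$ for each $d$-element team $Y$, and a state $b_{v,Y}$ labelled $\{v\}$ for each $v\notin Y$. Its only preferences are $a_Y\prec b_{v,Y}$. Let $\mathbb W_v$ be $\mathbb W$ with one extra isolated state labelled $\{v\}$.

Define $\mathrel{|\!\sim}$ as follows. If $U\subseteq[\![\varphi]\!]$, then $\varphi\mathrel{|\!\sim}\psi$ means $U\subseteq[\![\psi]\!]$. Every other antecedent has the consequences it has in $\mathbb W$.

We claim that, for each $\varphi$, at most $d$ of the models $\mathbb W_v$ disagree with $\mathrel{|\!\sim}$ on $\varphi$.

- If $U\subseteq[\![\varphi]\!]$, the minimal labels in $\mathbb W_v$ are $\{v\}$ and all $d$-element teams. By $(*)$, there is no disagreement.
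- If no singleton satisfies $\varphi$, the extra state is irrelevant.
- Otherwise, by $(*)$, some $d$-element team $Y$ falsifies $\varphi$. For $v\notin Y$, the state $b_{v,Y}$ is already minimal if $\{v\}\models\varphi$. So disagreement requires $v\in Y$.

Hence $\mathrel{|\!\sim}$ is $k$-locally preferential whenever $kd<2^{|N|}$.

Let $\mathsf B$ be the family of all big teams, which is definable by Lemma 7. The conditional $\top\mathrel{|\!\sim}\mathsf B$ fails. A model inducing $\mathrel{|\!\sim}$ would thus have a $\prec$-minimal state whose label $X$ is not big. Such a label cannot be an exception of any conditional in $\mathrel{|\!\sim}$. Yet it is one in each possible case:

- if $X=\emptyset$, of $\{\emptyset\}\mathrel{|\!\sim}\mathsf B$;
- if $X=\{v\}$, of $\mathcal P(R)\cup\{X\}\mathrel{|\!\sim}\mathcal P(R)$, where $R=\mathbb A_N\setminus\{v\}$;
- if $2\le|X|<s$, of $\mathcal P(X)\mathrel{|\!\sim}\{Z\mid |Z|\le1\}$.

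The downward closed families used here are definable by Lemma 6(a). The three conditionals hold in $\mathbb W$, and none of their antecedents includes $U$, so they belong to $\mathrel{|\!\sim}$. Thus $\mathrel{|\!\sim}$ is not preferential. ∎

*Proof of Theorem 5.* Assume statement 2. If $\mathscr L$ is closed under $\sqcup$, then Proposition 8 shows that System P$_\sqcup$ is an axiomatisation. Its rules are instances of (Cov) with at most two premises, so statement 3 follows. Otherwise Lemma 7 gives $s=1$, and statement 3 follows from Lemma 10 and Proposition 4.

Statement 3 gives an axiomatisation by ternary postulates, and so implies statement 1.

If $\mathscr L$ is not disjunctive, then either Lemmas 12 and 13 apply or Lemma 14 applies. In both cases we obtain the exponential lower bound, so statement 1 fails. ∎

## 5 Implications for Particular Team Logics

Theorem 5 characterises dependence logic by the behaviour of its non-monotonic entailment.

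**Corollary 15.** *Up to expressive equivalence, PDL is the least team logic whose preferential entailment is finitely axiomatisable. It is the only such logic that is downward closed and has the empty team property. Its arity is at most three.*

*Proof.* The non-empty downward closed families are closed under $\cup$, so PDL is disjunctive. Every disjunctive logic defines all these families, by Lemma 6(a). Now apply Theorem 5. ∎

Extending PDL can destroy finite axiomatisability. Recall that independence logic extends PDL, since ${=}(\vec a,b)\equiv b\perp_{\vec a}b$.

**Proposition 16.** *Neither independence logic nor PDL with NE is disjunctive. Both therefore have arity $\Omega(2^n)$ over $n$ variables.*

*Proof.* [*Independence logic.*] This logic has the empty team property. By induction, a formula true in a team is also true in each of its singleton subteams.

Suppose $\{u,v\}$ falsifies $\vec a\perp_{\vec c}\vec b$. Then $u$ and $v$ agree on $\vec c$ and differ on both $\vec a$ and $\vec b$. Any team that contains them and satisfies the atom needs two further valuations, whose values on $(\vec a,\vec b)$ are $(u(\vec a),v(\vec b))$ and $(v(\vec a),u(\vec b))$. So on teams of size at most three, atoms are downward closed. By induction, all formulas are.

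Over $p_1,\dots,p_4$, put

$$u=0000,\quad v=1111,\quad x_1=0101,\quad x_2=1001,\quad x_3=0110,$$

and $X_{ij}=\{u,v,x_i,x_j\}$. We show by induction that every formula true in $X_{12}$, $X_{23}$ and $X_{13}$ is true in $\{u,v\}$.

For an independence atom that fails in $\{u,v\}$, the two mixed values above would properly 2-colour the triangle $x_1,x_2,x_3$, which is impossible. The cases of PL-formulas and conjunctions are immediate.

Suppose $\varphi_1\vee\varphi_2$ is true in all three teams but false in $\{u,v\}$. Each of $\{u\}$ and $\{v\}$ satisfies a disjunct, and they cannot satisfy different disjuncts. So we may assume that neither satisfies $\varphi_2$. In a split of $X_{ij}$, the part satisfying $\varphi_1$ then contains $u$ and $v$. Since $\{u,v\}\not\models\varphi_1$, this part has more than three elements, and hence equals $X_{ij}$. The induction hypothesis gives $\{u,v\}\models\varphi_1$, a contradiction.

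Now $X_{12}$ and $X_{23}$ satisfy $p_1\perp p_2$, while $X_{13}$ and $X_{23}$ satisfy $p_3\perp p_4$. The team $\{u,v\}$ satisfies neither. Thus $(p_1\perp p_2)\sqcup(p_3\perp p_4)$ is undefinable.

[*PDL with NE.*] A formula is true in $\emptyset$ only if NE does not occur in it, and then it is downward closed. Let $u,v,w$ be distinct. We show by induction that every formula true in $\{u\}$, $\{v\}$ and $\{u,v,w\}$ is true in $\{u,v\}$.

The only non-trivial case is $\varphi_1\vee\varphi_2$ where, say, $\varphi_2$ contains NE. Then $\{u\}$ and $\{v\}$ satisfy $\varphi_2$. If either satisfies $\varphi_1$, we are done. Otherwise the split of $\{u\}$ shows that $\emptyset\models\varphi_1$, so $\varphi_1$ is downward closed. In a split of $\{u,v,w\}$, the part satisfying $\varphi_2$ must then contain $u$ and $v$. Hence $\{u,v\}\models\varphi_2$, directly or by induction, and the claim follows.

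By Lemma 6(b), the families $\{\{u\},\{v\}\}$ and $\{\{u,v,w\}\}$ belong to $\mathscr L^+$. By the claim, their union does not. ∎

The bound for independence logic also holds when atoms take only variables as arguments. Use the configuration of Lemma 12 with $F=\{X_{12},X_{23},X_{13}\}$, $X=X_{12}$, $Y=X_{13}$ and $W=\{u,v\}$. Condition (W1) passes to sublogics. Condition (W2) is witnessed by formulas $\bigvee_j(\theta_j\wedge\gamma_j)$, where $\theta_j$ is the conjunction of literals describing $u_j$, and $\gamma_j$ is $p_1\perp p_2$ or $p_3\perp p_4$.

## 6 Size of Postulates

Under either of the two usual closure properties, the lower bound becomes doubly exponential. It is then witnessed by linearly ordered models.

**Theorem 17.** *Let $\mathscr L$ be a team logic that is union closed, or that is downward closed and not disjunctive. For $|N|=n\ge2$,*

$$2^{2^{n-1}}\le\mathrm{ar}(\mathscr L_N)\le2^{2^n}+1.$$

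*Moreover, no finite list of postulates characterises a class of preferential relations over $\mathscr L$ that includes all relations induced by finite linearly ordered models. In particular, this applies to the relations induced by ranked models.*

*Proof.* The upper bound is Proposition 4. For the lower bound we use the following property.

> $(\dagger)$ If $\varphi$ is true in $X$ and in $Y$, and $u\in X$ and $v\in Y$, then $\varphi$ is true in some team containing $u$ and $v$.

This is clear for union closed logics. Suppose $\mathscr L$ is downward closed and not disjunctive. If it defined ${=}(p)$, it would define all dependence atoms, since ${=}(\vec a,b)$ is the split disjunction of the formulas $(\vec a=\sigma)\wedge{=}(b)$ over all value tuples $\sigma$. It would then be disjunctive. So over a single variable, $\{0,1\}\in\mathrm{cl}(\{\{0\},\{1\}\})$. Now (1) and downward closure give $(\dagger)$.

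Let $L=2^{2^{n-1}}$. List all Boolean functions of $p_1,\dots,p_{n-1}$ in a cyclic Gray code $g_0,\dots,g_{L-1}$, so that consecutive functions differ at exactly one argument. Let $T_i\in\mathbb T_N$ be the graph of $g_i$, with $p_n$ as the value, and put $X_i=T_i\cap T_{i+1}$. Then $X_i\subseteq T_l$ exactly when $l\in\{i,i+1\}$. Let $G$ be the family of teams that falsify ${=}(p_1\dots p_{n-1},p_n)$.

Suppose $\varphi$ is false throughout $G$ and true in $X_i$ and $X_j$. By $(\dagger)$, $X_i\cup X_j\notin G$. So this union lies in some $T_l$, and $i,j\in\{l-1,l\}$. As $L\ge4$, the formula is true in at most two of the $X_i$, and if in two, they are consecutive.

Fix a linear order of $G$. Select at most one team for each formula $\varphi$:

- if some member of $G$ satisfies $\varphi$, select the first;
- otherwise, if the models of $\varphi$ among $X_0,\dots,X_{L-1}$ form $\{X_i\}$ or $\{X_{i-1},X_i\}$, select $X_i$;
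- otherwise select nothing.

Let $\varphi\mathrel{|\!\sim}\psi$ hold if the selected team, if any, satisfies $\psi$. Then $\Theta_{T_i}\mathrel{|\!\sim}\Theta_{T_{i+1}}$ for all $i$, but $\Theta_{T_0}\mathrel{|\!\sim}\Theta_{T_{L-1}}$ fails. So the relation violates (Loop).

Let $\mathbb W_j$ be the linear model that lists $G$ in its fixed order, followed by $X_j,X_{j-1},\dots,X_{j+1}$. It can disagree with $\mathrel{|\!\sim}$ on $\varphi$ only if the labels satisfying $\varphi$ are exactly $X_j$ and $X_{j+1}$. Each formula therefore excludes at most one $j$, and on any $L-1$ formulas the relation agrees with some $\mathbb W_j$.

So this non-preferential relation satisfies every postulate of arity below $L$ that holds in all finite linear models. Both claims follow. ∎

The lower bound uses only the formulas $\Theta_{T_i}$ and property $(\dagger)$. It therefore also holds for inclusion logic with only variables as arguments.

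For team logics in general, the lower bound of Theorem 5 is optimal up to a polynomial.

**Proposition 18.** *There is a non-disjunctive team logic with the empty team property and arity at most $4^n+2$ over $n$ variables.*

*Proof.* Declare a family definable if it contains $\emptyset$ and, for all $u,v$, contains $\{u,v\}$ exactly when it contains both $\{u\}$ and $\{v\}$. The families $\mathcal P(X)$ have this property, and it is preserved by $\cap$, $\vee$ and preimages. So we obtain a team logic. It does not define $p\sqcup\neg p$.

Given an instance of (Cov), let $E_0$ consist of the teams in $E$ of size at most two, so that $|E_0|\le4^n$. Adding or removing larger teams does not affect definability. Hence Lemma 9 applies with $D=A\cup(E\setminus E_0)$. Instances with at most $4^n+1$ premises thus derive all of (Cov), and Proposition 4 gives the bound. ∎

## 7 Implications for Fragments of Classical Logic

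Lemma 11 also applies under classical semantics. By a *fragment* we mean a set $\mathscr F$ of classical formulas that contains $\top$ and is closed, up to equivalence, under conjunction and under substitution of variables or truth constants for variables. The system $\mathscr F_N$ consists of the members that depend only on $N$, interpreted over $\mathbb A_N$. The Horn, Krom and affine formulas are fragments that are not closed under disjunction.

**Theorem 19.** *Preferential entailment over a fragment $\mathscr F$ is finitely axiomatisable if and only if $\mathscr F$ is closed under disjunction, up to equivalence. If it is not, then $\mathrm{ar}(\mathscr F_N)=\Omega(|N|)$.*

*Proof.* Sufficiency is Proposition 8. Conversely, suppose that the disjunction of $\alpha,\beta\in\mathscr F$ is not expressible. Then both formulas are satisfiable. Rename their variables apart. The disjunction remains inexpressible, since otherwise we could identify the variables again. Now $\alpha$ and $\beta$ have a common model $o$ over their joint vocabulary $N_0$.

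Let $\mathrm{cl}$ denote the least definable superset in $\mathscr F_{N_0}$. Choose $w\in\mathrm{cl}([\![\alpha]\!]\cup[\![\beta]\!])$ satisfying neither formula. Let $F\subseteq[\![\alpha]\!]\cup[\![\beta]\!]$ be minimal subject to $o\in F$ and $w\in\mathrm{cl}(F)$. There are $x\in F\setminus[\![\beta]\!]$ and $y\in F\setminus[\![\alpha]\!]$. Both $\mathrm{cl}(F\setminus\{x\})$ and $\mathrm{cl}(F\setminus\{y\})$ contain $o$ and omit $w$.

Let $m=\lfloor|N|/|N_0|\rfloor\ge2$, and choose $m$ disjoint copies of $N_0$ in $N$. For $z\in\mathbb A_{N_0}$, let $z^j$ equal $z$ on copy $j$, equal $o$ on the other copies, and be $0$ on any remaining variables. Put

$$C=\{z^j\mid z\in F\setminus\{x,y\},\ j<m\},\qquad e_j=x^j,\qquad e_{j+m}=y^j,\qquad G=\{w^j\mid j<m\}.$$

Condition (W1) follows from $w\in\mathrm{cl}(F)$ by substituting constants for the variables outside copy $j$. For (W2), take a conjunction with one conjunct on each copy $j$. This conjunct defines $\mathrm{cl}(F\setminus\{y\})$ if the window contains the index $j$, and $\mathrm{cl}(F\setminus\{x\})$ otherwise. Lemma 11 gives $\mathrm{ar}(\mathscr F_N)>m$. ∎

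## 8 Conclusion

A team logic has a finite preferential representation theorem exactly when it is disjunctive. Under the empty team property, any finite axiomatisation is therefore equivalent to System P with Boolean disjunction. Dependence logic is the least expressive team logic that has one. For inclusion and independence logic, the scheme (Cov) is complete, and no finite list of universal postulates can replace it.

Three questions remain open. The first is the corresponding classification for ranked models, where Theorem 17 gives only negative cases. The second is whether the arity of independence logic is doubly exponential. The third is how much is gained by postulates that quantify existentially over antecedents, which Definition 3 does not cover.
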